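\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\bf #1}:\ }{\hspace*{\fill}$\bigtriangledown$\par\smallskip}

\begin{document}
\title{Liveness from instability for any number of cruising agents -- elliptic barriers and rigid gridlocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents that negotiate a crossing with a Control Barrier Function (CBF) policy avoid gridlock when the equilibrium between them is unstable. We determine when this mechanism works for any number of agents. The agents are single or double integrators in the unbounded plane, with constant desired velocities and no input limits. Their pairwise barriers are defined by one smooth, strictly convex norm. We study the Centralized policy and the communication-free predictor-corrector policy (PCCA), both with slack variables; PCCA on double integrators is assumed to have a fast filter. If the unit circle of the norm is an ellipse, then from almost every initial state each agent recovers its desired velocity after a bounded detour. This holds for every slack weight, for all desired velocities under a cubic slack penalty and for almost all under a quadratic one. For every other norm it fails. With a large slack weight, four agents of suitable sizes, and also finitely many identical agents, gridlock for an open set of desired velocities and initial states. The same dichotomy holds without slack for the sampled Centralized policy on single integrators with generic parameters.
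\end{abstract}

\section{Introduction}
\noindent
CBF-based quadratic programs (QPs) keep agents apart while changing their preferred actions as little as possible \cite{wang}. They do not by themselves provide liveness, since the agents may block one another forever. Jankovic, Santillo, and Wang \cite{jsw} observed that some policies gridlock in five-agent simulations, while the Centralized policy and the Predictor-Corrector for Collision Avoidance (PCCA) \cite{pcca} do not. They explained this with two agents that have constant desired speeds in crossing corridors. There, the policies that gridlock have stable equilibria and the other two have unstable ones. Two questions were left: whether instability gives liveness beyond two agents, and how to design a policy that has it.

Subsequent work computes and tunes the unstable eigenvalue for a pair of merging vehicles \cite{merge}. Grover, Liu, and Sycara \cite{grover} describe multi-robot deadlocks as force equilibria and resolve them with an additional controller. Recent designs obtain liveness by adding coupling terms \cite{rostomyan} or decision dynamics \cite{sinhmar}. For goal-seeking disks, Karag\"oz, Bozma, and Koditschek \cite{karagoz} prove almost global convergence of a centralized navigation function under restrictions on the goals. We know of no liveness theorem for the Centralized or PCCA policy with an arbitrary number of agents.

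Several things could go wrong with many agents. Contacts can form rigid clusters. Clusters can merge and split repeatedly. Under PCCA the agents disagree about each other's intentions, so their corrections are not reciprocal and might sustain an oscillation.

This paper answers both questions for \emph{cruising} agents, those with constant desired velocities in the open plane. We use the versions of the two policies with slack variables, and a fast filter for PCCA on double integrators. The answer depends only on the shape of the barrier. If it is an ellipse, both policies are almost globally live for every number of agents (Theorem~\ref{t:live}; a quadratic slack penalty requires generic desired velocities). If it is any other smooth, strictly convex, centrally symmetric curve, such as a superellipse, both policies have attracting gridlocks at large slack weights (Theorem~\ref{t:trap}). Theorem~\ref{t:hard} removes the slack for the sampled Centralized policy on single integrators with generic parameters.

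The source of the instability is rotation. A compressed cluster of disks can turn without changing any barrier, and turning lets its members advance. Ellipses inherit this motion. For the converse we show that every other shape has a packing with no such motion. Dewar proved that the complete graph on four vertices has a rigid placement in every non-Euclidean normed plane \cite{dewar1}. He also constructed stress-free packings for a comeagre set of bodies and conjectured that they exist for every smooth, strictly convex, symmetric body other than an ellipse \cite[Conj.~1.4]{dewar2}. Proposition~\ref{p:four} proves the case of four mutually touching bodies under our smoothness assumption. Our construction for identical agents uses triangular lattice patches, as Aamand et al.\ \cite{aamand} did to compare contact graphs.

The destabilizing effect of compression is classical in rigidity theory \cite{cw}. The use of the objective as a Lyapunov function for a CBF-QP comes from the safe gradient flow \cite{allibhoy}. We also borrow the idea of asymptotic cluster velocities from $N$-body scattering \cite{dg}, and standard arguments for convergence \cite{absil} and saddle avoidance \cite{pp} in gradient systems.

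Section~\ref{s:model} gives the agent models, and Section~\ref{s:pol} gives the policies and the results. Section~\ref{s:loop} constructs a Lyapunov function and proves safety. Sections~\ref{s:live} and~\ref{s:trap} treat elliptic and non-elliptic barriers. Section~\ref{s:hard} treats the QP without slack.

\medskip\noindent
{\bf Notation:} $|\cdot|$ is the Euclidean norm. Vectors of all agents are stacked, $x=(x_1,\dots,x_N)$. For a pair $e=\{i,j\}$ with $i<j$, $x_e=x_i-x_j$. A \emph{group} $G$ is a nonempty set of agents, and $\bar v_G$ is the mean of $v_i$ over $G$. Positive constants $c,C$ may change from line to line.

\section{Holonomic Agent Models}\label{s:model}
\noindent
There are $N\ge2$ agents with positions $x_i\in\R^2$ and constant desired velocities $v_i$. Their shape is given by a norm $\|\cdot\|$ that is strictly convex and $C^3$ away from the origin. The norm is \emph{elliptic} if $\|\xi\|^2=\xi^TP\xi$ for a positive definite $P$. Disks correspond to $P=I$. The barrier of a pair is
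\[ h_e(x)=\|x_e\|^2-r_e^2,\qquad r_e>0 .\]
Bodies of radii $r_i$ have $r_e=r_i+r_j$, and larger values of $r_e$ provide a margin. We consider two models, each with a baseline input $u_0$, a braking input $u_b$, and a function $\psi_e$:
\[
\begin{array}{lllll}
\text{I:} & \dot x=u, & u_0=v, & u_b=0, & \psi_e=h_e,\\[1mm]
\text{II:} & \ddot x=u, & u_0=k(v-\dot x), & u_b=-\nu\dot x, & \psi_e=\dot h_e+\nu h_e .
\end{array}
\]
In both, the CBF constraint is
\[ F_e(u):=\dot\psi_e+\lambda\psi_e\ge0 ,\]
where $k>0$ and $\nu\ge\lambda>0$. In Model II this is the second-order constraint of \cite{jsw}, and $u_b$ is the input used there to prove feasibility. The function $F_e$ is affine in $u$ with gradient $\nabla h_e$. Convexity of $h_e$ gives
\begin{equation}\label{e:conv}
\dot\psi_e\ge\nabla h_e\cdot(u-u_b).
\end{equation}
A state is \emph{admissible} if $h_e\ge0$ and $\psi_e\ge0$ for all pairs.

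\section{CBF-Based Policies and Main Results}\label{s:pol}
\noindent
With many agents the active constraints can be linearly dependent, and the usual conditions for uniqueness of closed-loop solutions may fail \cite{jsw,mestres}. We therefore give each constraint a slack variable with weight $M>0$ and exponent $p\in\{2,3\}$. Put $\phi(s)=\frac Mp\max(-s,0)^p$ and $\beta=-\phi'$. At each state, the filter is
\[ \pi(z)=\arg\min_y\ \tfrac12|y-z|^2+\sum_e\phi(F_e(y)). \]
For $p=2$ this is the usual slack QP. The minimizer $y=\pi(z)$ is characterized by
\begin{equation}\label{e:kkt}
y=z+\sum_e\beta(F_e(y))\nabla h_e .
\end{equation}
Since $\beta$ is nonincreasing,
\begin{equation}\label{e:firm}
(z-z')\cdot(\pi(z)-\pi(z'))\ge|\pi(z)-\pi(z')|^2 .
\end{equation}
By strong convexity, $\pi$ is locally Lipschitz in $z$ and the state. By the implicit function theorem it is $C^1$ if $p=3$, and for $p=2$ it is $C^1$ wherever no $F_e(y)$ vanishes. For a non-elliptic norm we use these facts only where the positions are distinct.

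\medskip\noindent
{\bf Centralized policy}: Apply $u=u^c:=\pi(u_0)$.

\medskip\noindent
{\bf PCCA policy} (for agent $i$): Form $z^i$ with $z^i_i=u_{0i}$ and $z^i_j=w_{ij}$ for $j\ne i$. Compute $y^i=\pi(z^i)$, apply $u_i=y^i_i$, and update
\[ \tau\dot w_{ij}=u_j-y^i_j . \]

Apart from the slack, this is the filtered PCCA of \cite{jsw}, whose virtual inputs are $y^i_j-w_{ij}$. Agent $i$ observes the states and applied inputs of the others but not their desired velocities. The estimates $w_{ij}$ are part of the state. Both closed loops are invariant under passing to a uniformly moving frame, in which $v$ and, in Model I, $u$ and $w$ are shifted accordingly.

\medskip\noindent
{\bf Filter condition:} In Model I, $\tau>0$ is arbitrary. For PCCA in Model II, a bound on the initial velocities and estimates is fixed first. Then $\tau$ is taken below a threshold that depends on this bound and on the other parameters.

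\begin{definition}
A trajectory \emph{settles} if the agents split into groups such that, for each group $G$ and each $i\in G$, $\dot x_i\to\bar v_G$ and $x_i-\bar v_Gt$ converges. It is \emph{live} if moreover $\bar v_G=v_i$ for all $i\in G$ and all $G$.
\end{definition}

Thus a live agent recovers its desired velocity and stays within a bounded distance of its undisturbed motion.

\begin{theorem}\label{t:live}
Let the norm be elliptic. For either policy and either model, any $N$, $r_e$, $k$, $\nu\ge\lambda$ and $M$, and under the filter condition, the following hold.
\begin{itemize}
\item[(a)] Every trajectory exists for all $t\ge0$ and settles.
\item[(b)] For every $v$ if $p=3$, and for almost every $v$ if $p=2$, the initial states whose trajectories are not live form a set of measure zero.
\item[(c)] Fix $v$, $\delta>0$, and a bound on the initial velocities and estimates. If $M$ is large, and for PCCA $\tau$ is then small, all trajectories from admissible states within that bound satisfy $h_e(t)\ge-\delta$ for all $e$ and $t\ge0$.
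\end{itemize}
\end{theorem}

\begin{theorem}\label{t:trap}
Let the norm be non-elliptic. There is a team of four agents with suitable radii, and also a finite team with equal radii, for which the following holds with $r_e=r_i+r_j$. For each $v$ in a nonempty open set, for either policy and either model, for all large $M$ and under the filter condition, there is a nonempty open set of admissible initial states from which all $\dot x_i$ tend to the mean desired velocity, although the $v_i$ are not all equal.
\end{theorem}

For the last result, let $u(x)$ be the point nearest to $v$ that satisfies all the constraints $F_e\ge0$ of Model I. The sampled Centralized policy without slack is
\begin{equation}\label{e:samp}
x^{n+1}=x^n+\Delta\,u(x^n),\qquad 0<\Delta<1/\lambda .
\end{equation}

\begin{theorem}\label{t:hard}
The map \eqref{e:samp} preserves admissibility.
\begin{itemize}
\item[(a)] Let the norm be elliptic and $N$ arbitrary. For almost all $(r_e)$, almost all $v$, and almost all $\Delta$, almost every admissible initial state has $u(x^n)=v$ for all large $n$.
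\item[(b)] Let the norm be non-elliptic and $N=4$. For each $(r_e)$ in a nonempty open set there is a nonempty open set of $v$, with the $v_i$ not all equal, such that for every $\Delta$ all agents tend to the mean desired velocity from a nonempty open set of admissible states.
\end{itemize}
\end{theorem}

\section{A Lyapunov Function for Both Policies}\label{s:loop}
\subsection{Disagreement between the agents}
\noindent
Let $\varepsilon^i=z^i-u_0$, so that $\varepsilon^i_i=0$, and let $\varepsilon$ collect all the $\varepsilon^i$. We use $\varepsilon$ in place of $w$ as the controller state. For the Centralized policy this state is absent and $\varepsilon=0$ in all formulas. Define
\[ D=\tfrac12\sum_{i<j}|\varepsilon^i-\varepsilon^j|^2 .\]
Since $\varepsilon^i_i=0$, we have $\frac12|\varepsilon|^2\le D\le\frac N2|\varepsilon|^2$. By \eqref{e:firm}, $|u-u^c|\le|\varepsilon|$ and $|y^i-u^c|\le|\varepsilon|$. Put $\kappa=0$ in Model I and $\kappa=k$ in Model II. Let $\Omega_R$ be the set of states with $|\varepsilon|\le R$ and, in Model II, $|\dot x|\le R$. Positions are unrestricted in $\Omega_R$.

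\begin{lemma}\label{l:bound}
Let the norm be elliptic. On $\Omega_R$ the inputs $u^c$ and $y^i$ are bounded. There are $\rho,\gamma,C>0$, independent of $\tau$, such that on $\Omega_R$ every pair with $|x_e|>\rho$ has $\psi_e,F_e(u^c),F_e(y^i)>0$, and
\begin{equation}\label{e:D}
\dot D\le-\frac\gamma\tau|\varepsilon|^2+C\kappa|\varepsilon||u| .
\end{equation}
Under the filter condition, each trajectory stays in a set $\Omega_R$, with $R$ determined by a bound on its initial velocities and estimates.
\end{lemma}

\begin{pf}
In Model I, $F_e(u_b)=\lambda h_e$. In Model II,
\[ F_e(u_b)=2\|\dot x_e\|^2+2\lambda x_e^TP\dot x_e+\lambda\nu\|x_e\|^2-\lambda\nu r_e^2, \]
and the quadratic part is positive definite because $\lambda\le\nu$. So $F_e(u_b)\ge c|x_e|^2-C$ at all states. It follows that
\begin{equation}\label{e:range}
F_e(y)\le0\ \Rightarrow\ |x_e|\le C(1+|y-u_b|).
\end{equation}
It also follows that $b=\sum_e\beta(F_e(u_b))\nabla h_e$ is bounded over all states. By \eqref{e:kkt}, $\pi(u_b-b)=u_b$. Hence \eqref{e:firm} gives a constant $C_0$ with
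\begin{equation}\label{e:C0}
|\pi(u_b)-u_b|\le C_0,\qquad|\pi(z)-u_b|\le|z-u_b|+C_0 .
\end{equation}
The inputs are therefore bounded on $\Omega_R$, and \eqref{e:range} and the formula for $\psi_e$ give $\rho$.

Only pairs with $|x_e|\le\rho$ contribute to \eqref{e:kkt}. For these, $\nabla h_e$ is bounded and $F_e(y^i)$ is bounded below. Thus $|z^i-z^j|\le C|y^i-y^j|$, and \eqref{e:firm} gives
\[ (z^i-z^j)\cdot(y^i-y^j)\ge c|z^i-z^j|^2 . \]
We have $\dot\varepsilon^i=(u-y^i)/\tau+O(\kappa|u|)$, including in component $i$, where $u_i=y^i_i$. The common term $u/\tau$ cancels in $\dot\varepsilon^i-\dot\varepsilon^j$. This proves \eqref{e:D}.

In Model I, $D$ is nonincreasing, which gives the last claim. In Model II, \eqref{e:firm} says that $u^c$ lies in the ball with center $\pi(u_b)+(u_0-u_b)/2$ and radius $|u_0-u_b|/2$. Therefore
\begin{equation}\label{e:speed}
\dot x\cdot u\le-\min(k,\nu)|\dot x|^2+(k|v|+C_0+|\varepsilon|)|\dot x| .
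\end{equation}
Choose $D_0>0$ above the initial values of $D$. By \eqref{e:speed}, a large speed bound cannot be crossed while $D\le D_0$. Within that speed bound, \eqref{e:D} gives $\dot D<0$ at $D=D_0$ if $\tau$ is small.
\end{pf}

\subsection{A gradient-like structure}
\noindent
Define $W=W_0-\frac1\lambda\sum_e\phi(\lambda\psi_e)$, where
\[
W_0=\begin{cases}v\cdot x&\text{in Model I},\\ kv\cdot(\dot x+\nu x)-\frac{k+\nu}2|\dot x|^2&\text{in Model II}.\end{cases}
\]
Write the closed loop as $\dot\zeta=f(\zeta)$, where $\zeta$ consists of $x$, $\varepsilon$ and, in Model II, $\dot x$.

\begin{lemma}\label{l:lyap}
Let the norm be elliptic and fix $R$. For PCCA in Model II let $\tau$ be small. There are $K\ge1$ and $c>0$ such that $V=W-KD$ satisfies
\begin{equation}\label{e:key}
\nabla V\cdot f\ge c\,(|f|^2+|\nabla V|^2)
\end{equation}
on $\Omega_R$. For a non-elliptic norm the same holds on any set of states with distinct positions that is compact modulo translations.
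\end{lemma}

\begin{pf}
Let $g$ be the Centralized vector field: $g=u^c$ in Model I and $g=(\dot x,u^c)$ in Model II. Evaluate $\dot\psi_e$ along $g$ and put
\[ \mu_e=\beta(\lambda\psi_e+\dot\psi_e),\qquad\bar\mu_e=\beta(\lambda\psi_e). \]
Monotonicity of $\beta$, then \eqref{e:conv}, then \eqref{e:kkt} give
\[ \sum_e\bar\mu_e\dot\psi_e\ge\sum_e\mu_e\dot\psi_e\ge(u^c-u_0)\cdot(u^c-u_b). \]
Adding the derivative of $W_0$, we get $\nabla W\cdot g\ge|u^c|^2$ in Model I and $\nabla W\cdot g\ge|u^c|^2+k\nu|\dot x|^2$ in Model II. In both cases $\nabla W\cdot g\ge c|g|^2$.

For pairs with $|x_e|\le\rho$ we have $|\bar\mu_e-\mu_e|\le C|g|$, and for the others both multipliers vanish. Hence $a:=u_0+\sum_e\bar\mu_e\nabla h_e$ satisfies $|a|\le C|g|$. In Model I, $\nabla W=a$. In Model II,
\[ \nabla_{\dot x}W=a-\nu\dot x,\quad\nabla_xW=\nu(a+k\dot x)+\sum_e\bar\mu_e\nabla^2h_e\,\dot x .\]
So $|\nabla W|\le C|g|$. This settles the Centralized case.

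For PCCA, use $|u-u^c|\le|\varepsilon|$ and \eqref{e:D} to obtain
\[ \dot V\ge c|g|^2-C(1+K\kappa)|g||\varepsilon|+K(\gamma/\tau-C\kappa)|\varepsilon|^2 , \]
with constants independent of $K$ and $\tau$. In Model I take $K$ large. In Model II take $K=1$ and $\tau$ small. Then $\dot V\ge c(|g|^2+|\varepsilon|^2)$. Both $|f|$ and $|\nabla V|$ are at most $C(|g|+|\varepsilon|)$, which proves \eqref{e:key}.

Ellipticity was used only for uniform bounds, here and in \eqref{e:D}. On a compact set these follow from continuity.
\end{pf}

\subsection{Safety}
\begin{pf}[Proof of Theorem~\ref{t:live}(c)]
It suffices to keep all $\psi_e\ge-\delta$ for an arbitrarily small $\delta$. This gives $h_e\ge-\delta$ in Model I and $h_e\ge-\delta/\nu$ in Model II. Take $\delta$ so small that it also gives $\|x_e\|\ge r_e/2$. Work on the maximal initial interval where all $\psi_e\ge-\delta$.

Define $m_i=\sum_{j\ne i}(x_i-x_j)/\|x_i-x_j\|$. This vector is bounded. The map $\xi\mapsto\xi/\|\xi\|$ is monotone for the inner product defined by $P$, so
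\[ \nabla h_e\cdot m\ge4\|x_e\|\ge2r_e .\]
By \eqref{e:conv}, the input $u_b+\sigma m$ with $\sigma=\lambda\delta/(2\min r_e)$ satisfies every constraint, and so it is fixed by $\pi$. Thus \eqref{e:C0} holds on this interval with $C_0$ independent of $M$. For small $\tau$ we have $D\le D_0$, as in Lemma~\ref{l:bound}. By \eqref{e:speed} and \eqref{e:C0}, speeds and inputs are then bounded independently of $M$.

Pairing \eqref{e:kkt} with $m$ gives $\beta(F_e(u^c))\le C$. Together with \eqref{e:range}, this yields
\[ \dot\psi_e+\lambda\psi_e=F_e(u)\ge-(C/M)^{1/(p-1)}-C|\varepsilon| .\]
By \eqref{e:D}, $|\varepsilon(t)|\le C_M(e^{-c_Mt/\tau}+\tau)$, where the subscripted constants depend on $M$. Integration gives $\psi_e\ge-CM^{-1/(p-1)}-C_M\tau$. For large $M$ and then small $\tau$, this exceeds $-\delta/2$. So the interval is unbounded.
\end{pf}

\section{Equilibrium Instability and Liveness}\label{s:live}
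\noindent
In this section the norm is elliptic. Fix a trajectory and the set $\Omega_R$ that contains it. It has bounded speed and exists for all time.

Call a group $G$ \emph{isolated} when its distance from all other agents exceeds $\rho$. Then \eqref{e:kkt} splits, and the states of the agents in $G$, together with $\varepsilon^i_j$ for $i,j\in G$, obey the closed loop of the team $G$ alone. View this team in the frame moving at $\bar v_G$, where its desired velocities sum to zero. Its function $V$ then satisfies $|V|\le C(1+d_G)$, where $d_G$ is the diameter of the group. There are finitely many groups, so one threshold for $\tau$ makes Lemma~\ref{l:lyap} valid for all of them. If $G$ is isolated throughout $[t_1,t_2]$, integrating \eqref{e:key} gives
\begin{equation}\label{e:iso}
\int_{t_1}^{t_2}\sum_{i\in G}|\dot x_i-\bar v_G|^2dt\le C\big(1+d_G(t_1)+d_G(t_2)\big).
\end{equation}

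\subsection{Separation into groups}
\begin{lemma}\label{l:split}
Let $x(t)$ be a Lipschitz curve that satisfies \eqref{e:iso} for every isolated group. Then the agents split into groups with distinct means $\bar v_G$ such that $x_i(t)/t\to\bar v_G$ for $i\in G$.
\end{lemma}

\begin{pf}
For any $t_n\to\infty$, a subsequence of $x(t_ns)/t_n$ converges locally uniformly to a Lipschitz curve $X(s)$. For almost every $s>0$, $X$ is differentiable and $X_i'(s)=X_j'(s)$ whenever $X_i(s)=X_j(s)$. Fix such an $s$ and a class $G$ of agents that coincide in $X(s)$.

For small $\sigma$ and large $n$, $G$ is isolated on $[t_ns,t_n(s+\sigma)]$. The Cauchy--Schwarz inequality and \eqref{e:iso} give, for $i\in G$,
\[ |X_i(s+\sigma)-X_i(s)-\sigma\bar v_G|^2\le C\sigma\,{\rm diam}\,X_G(s+\sigma). \]
The right side is $o(\sigma^2)$. Hence $X'=\Pi v$, where $\Pi$ is the orthogonal projection that averages over the coincidence classes of $X(s)$. Since $\Pi X=X$, the curve $Y=X/s$ satisfies
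\begin{equation}\label{e:Y}
sY'=\Pi(v-Y),\qquad\frac d{ds}|Y-v|^2=-2s|Y'|^2
\end{equation}
almost everywhere. If $|Y-v|$ is constant on an interval, then $Y$ is constant there and $Y=\Pi v$. Only finitely many vectors $\Pi v$ are possible.

The function $E(t)=|x(t)/t-v|^2$ is bounded and Lipschitz in $\log t$ for $t\ge1$. Suppose it does not converge. Choose $a<b$ strictly between its lower and upper limits, with $a$ different from all the numbers $|\Pi v-v|^2$. From the upward crossings of $[a,b]$ we obtain $t_n\to\infty$ and a fixed $\sigma>0$ with $E(t_n)=a$ and $E\ge a$ on $[t_n,(1+\sigma)t_n]$. By \eqref{e:Y}, the corresponding limit has $|Y-v|^2=a$ on $[1,1+\sigma]$. This contradicts the choice of $a$.

So $E$ converges, and every limit curve $Y$ is constant with $Y=\Pi v$. The set of limit points of $x(t)/t$ is therefore finite. It is also connected, so it is one point. Its coincidence classes are the required groups.
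\end{pf}

\subsection{Convergence within a group}
\noindent
We use the following form of the \L ojasiewicz inequality. For a $C^1$ semialgebraic function $U$ and a compact set, there are a finite nonempty set $\Sigma\subset\R$ and $\theta\in[\frac12,1)$ with
\begin{equation}\label{e:loj}
{\rm dist}(U,\Sigma)^\theta\le C|\nabla U|
\end{equation}
on that set. This follows by compactness from the local inequality \cite[Thm.~3.1]{bdl} and the finiteness of the set of critical values.

\begin{pf}[Proof of Theorem~\ref{t:live}(a)]
Each group from Lemma~\ref{l:split} is eventually isolated forever. We may therefore treat it as the whole team, in a frame where $\sum v_i=0$ and $x(t)=o(t)$.

We first show that $V$ satisfies \eqref{e:loj} on the noncompact set $\Omega_R$ wherever $|\nabla V|\le\delta$, for some small $\delta$. Join agents at distance at most $\rho$, and let $H$ range over the connected components. Then $W=\sum_HW_H$, and the gradient splits in the same way. The sum of $\nabla_{x_i}W$ over $i\in H$ is a fixed positive multiple of $\sum_{i\in H}v_i$. There are finitely many possible $H$, so for small $\delta$ each of these sums must vanish.

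Each $W_H$ is then invariant under translation. Modulo translations, its argument lies in a compact set, so \eqref{e:loj} applies to it. Also $D\le C|\nabla D|^2$. Add these inequalities, using the largest exponent $\theta$ and taking for $\Sigma$ all sums of elements of the sets $\Sigma_H$. This gives \eqref{e:loj} for $V$.

By \eqref{e:key}, $V$ increases to a limit $V_\infty\le\infty$. If $V_\infty\notin\Sigma$, then $|\nabla V|$ is eventually bounded below and $V$ grows linearly. This contradicts $V\le C(1+|x|)=o(t)$. Thus $V_\infty\in\Sigma$, and $(V_\infty-V)^\theta\le C|\nabla V|$ for large $t$.

If $V$ reaches $V_\infty$, the trajectory is at rest. Otherwise \eqref{e:key} gives
\[ -\frac d{dt}(V_\infty-V)^{1-\theta}\ge c|f| . \]
The trajectory has finite length and converges to an equilibrium. In particular, the velocities in this frame tend to zero.
\end{pf}

\subsection{Instability by rotation}
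\noindent
Consider a team with $\sum v_i=0$ and an equilibrium $\zeta^*$. By \eqref{e:key}, $\nabla V(\zeta^*)=0$, so $\varepsilon=0$. The equilibrium equation is
\begin{equation}\label{e:eq}
\alpha v+\sum_e\mu_e\nabla h_e(x^*)=0,\qquad\mu_e=\beta(\lambda\psi_e),
\end{equation}
where $\alpha=1$ in Model I and $\alpha=k$ in Model II.

\begin{lemma}\label{l:unst}
Suppose $v\ne0$. If $p=2$, suppose also that no $h_e(x^*)$ vanishes. Then $f$ is $C^1$ near $\zeta^*$, and its Jacobian $A$ at $\zeta^*$ has an eigenvalue with positive real part.
\end{lemma}

\begin{pf}
At $\zeta^*$, each $F_e$ is a positive multiple of $h_e$. So $f$ is $C^1$ and $V$ is $C^2$ nearby. Let $Q$ be the Hessian of $V$ at $\zeta^*$.

Let $J=P^{-1/2}J_0P^{1/2}$, where $J_0$ is the quarter turn. Then $J^2=-I$ and $e^{\theta J}$ preserves the norm. Apply $e^{\theta J}$ to every position, keeping the other states at zero. The barriers do not change, so along this curve $V$ is a constant plus a positive multiple of $v\cdot e^{\theta J}x^*$. By \eqref{e:eq},
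\begin{equation}\label{e:rot}
\frac{d^2}{d\theta^2}\,v\cdot e^{\theta J}x^*\Big|_{\theta=0}=-v\cdot x^*=\frac2\alpha\sum_e\mu_e\|x_e^*\|^2>0 .
\end{equation}
The inequality is strict because $v\neq0$. Since $\zeta^*$ is critical, there is an $\eta_0$ with $\eta_0^TQ\eta_0>0$.

Expanding \eqref{e:key} at $\zeta^*$ gives $\eta^TQA\eta\ge c|Q\eta|^2$ for all $\eta$. Moreover $Q^2\succeq\sigma Q$, where $\sigma$ is the least positive eigenvalue of $Q$. Along $\eta=e^{At}\eta_0$, the quantity $q=\eta^TQ\eta$ therefore satisfies $\dot q\ge2c\sigma q$. It grows exponentially, so $A$ has an eigenvalue with positive real part.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{t:live}(b)]
Let $p=2$ and take a group $G$ with $|G|\ge2$. Equation \eqref{e:eq} expresses its centered desired velocities as a locally Lipschitz function of its relative positions. Both spaces have dimension $2|G|-2$, so the null set where some $h_e=0$ has a null image. For almost every $v$, the extra hypothesis of Lemma~\ref{l:unst} therefore holds at all equilibria of all groups.

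A trajectory that is not live has a group with unequal desired velocities. In its moving frame, this group converges to an equilibrium covered by Lemma~\ref{l:unst}. Apply the center-stable manifold theorem \cite[Thm.~III.7]{shub} to the time-one map. It gives an open neighborhood of the equilibrium in which the points whose forward orbits never leave lie on an embedded disk of positive codimension. Countably many such neighborhoods cover all these equilibria.

Hence at some integer time the state of the group lies in one of countably many null sets. The state of the group is a coordinate projection of the full state, so the full state also lies in a null set. The flow of a locally Lipschitz vector field is locally bi-Lipschitz, so the corresponding initial states form a null set. Take the union over groups and integer times.
\end{pf}

\begin{remark}
Theorem~\ref{t:live} also holds for ellipsoids in $\R^d$, $d\ge2$. In \eqref{e:rot}, rotate in a plane that contains some $x_e^*\ne0$ with $\mu_e>0$, fixing its $P$-orthogonal complement. Each $x_e^*$ on the right is then replaced by its projection onto that plane.
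\end{remark}

\section{Stable Gridlocks for Other Shapes}\label{s:trap}
\noindent
A \emph{packing} is a configuration with all $h_e\ge0$, and its \emph{contacts} are the pairs with $h_e=0$. A \emph{flex} is a vector $\eta$ with $\nabla h_e\cdot\eta=0$ at every contact. The packing is \emph{rigid} if its only flexes are translations. Rotation prevents rigidity for elliptic norms. In this section the norm is non-elliptic.

Let $n(\xi)$ be the gradient of the norm, and let $q(\theta)$ be a regular parametrization of its unit circle. We use three facts.
\begin{itemize}
\item[(N1)] By strict convexity, $n(\xi)$ and $n(\xi')$ are parallel only if $\xi$ and $\xi'$ are.
\item[(N2)] The values of $n$ at three distinct directions are affinely independent. They lie on the dual unit circle, which is strictly convex because the norm is smooth.
\item[(N3)] The norm has finitely many linear isometries. Their group is compact and so preserves an inner product. If infinite, it would contain all rotations of that inner product, making the norm elliptic.
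\end{itemize}
By (N1), the three constraints of a non-collinear triangle of contacts are independent. Such a triangle has exactly one flex modulo translations, up to scale.

\subsection{Four agents}
\noindent
For disks, the radius of the body inscribed between three mutually touching bodies does not change as the three are turned. We show that this property forces an ellipse.

\begin{proposition}\label{p:four}
There is a rigid packing of four mutually touching bodies.
\end{proposition}

\begin{pf}
We first replace one body by the half-plane $n(q)\cdot\xi\le0$, where $q=q(\theta)$. Put $t=q'(\theta)$. For $a,b>0$, define $L_\theta(a,b)>0$ by
\[ \|(b-a)q+L_\theta(a,b)\,t\|=a+b .\]
The solution is unique, because $\ell\mapsto\|(b-a)q+\ell t\|$ increases strictly from $|b-a|$ for $\ell\ge0$. Bodies of radii $a$ and $b$ centered at $aq$ and $bq+L_\theta(a,b)t$ touch each other and the half-plane.

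The function $L_\theta$ is homogeneous of degree one and tends to zero with either argument. Its partial derivatives are $(1\pm n\cdot q)/(n\cdot t)>0$, with $n$ evaluated at the difference of the centers. So there is a unique $s=s_\theta(a,b)\in(0,b)$ with
\begin{equation}\label{e:soddy}
L_\theta(a,b)=L_\theta(a,s)+L_\theta(s,b).
\end{equation}
The body of radius $s$ centered at $sq+L_\theta(a,s)t$ touches both bodies and the half-plane.

We claim that $s_\theta(a,b)$ depends on $\theta$ for some $a,b$. Suppose not. Let $\varkappa_\theta$ be the second derivative of $\|q+\ell t\|$ at $\ell=0$. By strict convexity it is positive for infinitely many $\theta$. Take two such values $\theta,\vartheta$ and define
\[ \varrho(b/a)=L_\theta(a,b)/L_\vartheta(a,b). \]
For $a+b=1$, Taylor expansion gives $L_\theta^2\sim4\min(a,b)/\varkappa_\theta$ as $\min(a,b)\to0$. Thus $\varrho$ has the same finite positive limit $\varrho_0$ at $0$ and at $\infty$.

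By \eqref{e:soddy}, $\varrho(b/a)$ is a convex combination of $\varrho(s/a)$ and $\varrho(b/s)$ with positive weights. If $\sup\varrho>\varrho_0$, there is a smallest maximizer $b/a$. But then $s/a$ is a smaller maximizer, which is impossible. The same argument applies to the infimum, so $\varrho\equiv\varrho_0$. The linear map that sends $q(\vartheta)$ to $q(\theta)$ and $q'(\vartheta)$ to $\varrho_0q'(\theta)$ therefore carries half of the unit circle into the unit circle. It is an isometry. Infinitely many choices of $\theta$ contradict (N3), and the claim follows.

Fix such $a,b$. Replace the half-plane by the body with radius $1/\epsilon$ and center $x_0=-q/\epsilon$. The signed distance to it is
\[ d(\xi)=\|\xi-x_0\|-\frac1\epsilon=\int_0^1n(q+\sigma\epsilon\xi)\cdot\xi\,d\sigma , \]
which is $C^1$ in $(\epsilon,\theta,\xi)$ up to $\epsilon=0$. Keep $x_1=aq$. Solve $d(x_2)=b$ and $\|x_2-x_1\|=a+b$ for $x_2$, and then solve
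\[ d(x_3)=s,\quad\|x_3-x_1\|=a+s,\quad\|x_3-x_2\|=b+s \]
for $(x_3,s)$. At $\epsilon=0$ the two Jacobians are invertible by (N1) and (N2). The implicit function theorem gives packings that are $C^1$ in $\theta$ for small $\epsilon$, with $s\to s_\theta(a,b)$ as $\epsilon\to0$. For some small $\epsilon>0$ and some $\theta$ we thus have $s'\ne0$, where primes denote $\theta$-derivatives.

Let $\eta$ be a flex of this packing. The vector $(x_0',x_1',x_2')$ is a flex of the outer triangle and is not a translation. After subtracting a translation, $\eta_j=\alpha x_j'$ for $j=0,1,2$ and some $\alpha\in\R$. The contacts of the fourth body give
\[ n(x_3-x_j)\cdot(\eta_3-\alpha x_3')+\alpha s'=0,\qquad j=0,1,2 .\]
By (N2), $\alpha s'=0$ and $\eta_3=\alpha x_3'$. Hence $\eta=0$.
\end{pf}

Four is the least possible number, since rigidity requires $2N-2$ contacts.

\subsection{Identical agents}
\begin{proposition}\label{p:equal}
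There is a rigid packing of finitely many, and at least two, equal bodies.
\end{proposition}

\begin{pf}
Take $r_e=1$ and $a=q(\theta)$. By strict convexity there is a unique unit vector $b$ counterclockwise from $a$ with $\|b-a\|=1$, and the lattice $\mathbb Za+\mathbb Zb$ is a packing \cite{aamand}. By (N1), $b$ is $C^1$ in $\theta$. Let $B(\theta)$ have columns $a,b$, and put $A(\theta)=B'B^{-1}$.

The vectors $Aa=a'$ and $Ab=b'$ are tangent to the unit circle at $a$ and $b$. If $b'=0$, then $a'\neq0$ would be orthogonal to both $n(a)$ and $n(b-a)$, contradicting (N1). So $A$ is invertible. Every flex of a lattice triangle has the form
\begin{equation}\label{e:flex}
\xi\mapsto\eta_0+\alpha A\xi .
\end{equation}
Two triangles that share an edge have the same $\eta_0$ and $\alpha$.

If the line $\R A(\theta)$ were constant, one linear vector field would be tangent to the whole unit circle. Its flow would contradict (N3). So there is a $\theta_0$ with values $\theta_1,\theta_2$ arbitrarily near it for which $A_1=A(\theta_1)$ and $A_2=A(\theta_2)$ are not proportional.

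At $\theta_0$, let $\ell$ be the linear functional of dual norm one with $\ell(a)=\ell(b)>0$. We claim that $\ell(a)>1/2$. Otherwise some $\xi=(2-\sigma)a+\sigma b$ has $\|\xi\|\le1$, and by symmetry we may assume $\sigma\le1$. If $\sigma<0$, then $\|\xi\|\ge(2-\sigma)-|\sigma|=2$. If $0\le\sigma\le1$, then $2a=\xi+\sigma(a-b)$ forces $\sigma=1$ and $\|a+b\|+\|a-b\|=\|2a\|$, contrary to strict convexity. This proves the claim.

The quadratic form $\det(A_1w,A_2w)$ is not identically zero. Choose $w$ where it is nonzero, with direction close to $\ker\ell$. Choose $m_1,m_2\in\mathbb Z^2$ such that $m_j/L$ is close to $B(\theta_j)^{-1}w$ for a large $L$. The Jacobian of $(B(\theta_1)m_1-B(\theta_2)m_2)/L$ in $(\theta_1,\theta_2)$ is close to the invertible matrix $[A_1w,\,-A_2w]$. By the implicit function theorem, an arbitrarily small change of $\theta_1,\theta_2$ makes this difference zero.

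Rename the resulting common lattice vector $w$. It still has $A_1w,A_2w$ independent and direction close to $\ker\ell$. Replace $\ell$ by the nearby functional of dual norm one with $\ell(w)=0$. If all choices were close enough, then $\ell>1/2$ on the basis vectors $a_j,b_j$ of both lattices.

For a large integer $m$, put
\[ T_j=\{\alpha_1a_j+\alpha_2b_j:\ \alpha_1,\alpha_2\in\mathbb Z_{\ge0},\ \alpha_1+\alpha_2\le m\}, \]
\[ P_1=T_1\cup(w+T_1),\qquad P_2=(-T_2)\cup(w-T_2). \]
The two parts of each $P_j$ share a lattice triangle. Apart from the common points $0$ and $w$, we have $\ell>1/2$ on $P_1$ and $\ell<-1/2$ on $P_2$. So $P_1\cup P_2$ is a packing. A flex has the form \eqref{e:flex} on each $P_j$, with a coefficient $\alpha^{(j)}$. Agreement at $0$ and $w$ gives $\alpha^{(1)}A_1w=\alpha^{(2)}A_2w$. Both coefficients vanish, and the flex is a translation.
\end{pf}

\subsection{Rigid packings are traps}
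\begin{pf}[Proof of Theorem~\ref{t:trap}]
Let $x^*$ be a packing from Proposition~\ref{p:four} or~\ref{p:equal}. In the frame where $\sum v_i=0$, take
\[ v=-\sum_{e\ \text{contact}}\omega_e\nabla h_e(x^*),\qquad\omega_e>0 .\]
By rigidity the contact gradients span all zero-mean vectors, so these $v$ form an open set. They are nonzero because $v\cdot x^*<0$.

Let $\eta$ be the zero-mean part of $x-x^*$. If $x$ is a packing, then $\nabla h_e(x^*)\cdot\eta\ge-C|\eta|^2$ at each contact of $x^*$. Rigidity gives $|\eta|\le C\sum|\nabla h_e(x^*)\cdot\eta|$, summed over these contacts. So there is a small $\sigma>0$ such that
\begin{equation}\label{e:sharp}
v\cdot\eta\le-c|\eta|\quad\text{for all packings with }|\eta|\le\sigma .
\end{equation}

Let $U(x)$ be the value of $W$ at positions $x$ and zero velocities. Put $\hat x=x$ in Model I and $\hat x=x+\dot x/\nu$ in Model II. In Model II, convexity gives $\psi_e\le\nu h_e(\hat x)$. Since $K\ge1$,
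\begin{equation}\label{e:VU}
V\le U(\hat x)-\tfrac{k+\nu}2|\dot x|^2-D ,
\end{equation}
where the velocity term is omitted in Model I.

Let $\mathcal N$ be the set of states where the zero-mean part of $\hat x-x^*$ has length at most $\sigma$, $D\le\sigma^2$ and, in Model II, $|\dot x|\le\sigma$. For small $\sigma$, Lemma~\ref{l:lyap} applies on $\mathcal N$. As $M\to\infty$, $U$ is unchanged at packings and decreases to $-\infty$ elsewhere. By \eqref{e:sharp} and compactness, its maximum on $|\eta|\le\sigma$ tends to $U(x^*)$, and its maximum on $|\eta|=\sigma$ eventually lies below $U(x^*)$. For large $M$, \eqref{e:VU} therefore gives $\max_{\partial\mathcal N}V<U(x^*)$.

The interior points of $\mathcal N$ with $V>\max_{\partial\mathcal N}V$ form an open set, which is forward invariant by \eqref{e:key}. It contains $x^*$ at rest with $\varepsilon=0$. It thus contains a slight dilation of $x^*$ and an open set of admissible states around it. Along these trajectories $\int|f|^2dt<\infty$ and $f$ is uniformly continuous in time. Hence $f\to0$, and all velocities tend to zero in this frame.
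\end{pf}

\section{The Centralized Policy without Slack}\label{s:hard}
\begin{pf}[Proof of Theorem~\ref{t:hard}]
Convexity gives $h_e(x^{n+1})\ge(1-\lambda\Delta)h_e(x^n)$. So the admissible set and its interior are invariant. The input $x$ satisfies all constraints strictly, so $u(x)$ is continuous \cite{mestres}. The input $0$ is feasible, so
\begin{equation}\label{e:proj}
v\cdot u\ge|u|^2 .
\end{equation}

(a) By \eqref{e:proj} the inputs are bounded, and constraints of pairs beyond some distance $\rho$ are inactive. Applying \eqref{e:proj} to an isolated group in its moving frame gives \eqref{e:iso} for the piecewise linear trajectory. So Lemma~\ref{l:split} applies.

For almost every $v$, distinct groups have distinct means. We show that, for almost every initial state, all the limiting groups are singletons. Take a limiting group $G$ with $|G|\ge2$, and treat it as the whole team with $\sum v_i=0$, centroid at the origin, and $x^n=o(n)$.

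Join agents at distance at most $\rho$. If this graph is disconnected, a component has a nonzero mean velocity, so $|u|\ge c$. If it is connected, then $v\cdot x\le C$. Were $v\cdot x^n$ ever to exceed $C$, it would grow linearly by \eqref{e:proj}. So it stays bounded and $u(x^n)\to0$. The graph is eventually connected, $x^n$ is bounded, and its limit points are equilibria. At an equilibrium, $v=-\sum\mu_e\nabla h_e$ with $\mu_e\ge0$ supported on the contacts.

Apply Sard's theorem to $x\mapsto(\|x_e\|^2)_{e\in S}$ for every set $S$ of pairs. For almost all $(r_e)$, the contact gradients are independent at every packing. Packings with contact set $S$ then lie in a manifold of dimension $2|G|-2-|S|$. The vectors $-\sum_S\mu_e\nabla h_e$ with some $\mu_e=0$ lie in finitely many smooth images of manifolds of dimension less than $2|G|-2$. So for almost every $v$, every contact of every equilibrium has $\mu_e>0$.

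Near an equilibrium $x^*$ the active set is thus constant and $u$ is smooth. Work in the space of zero-mean vectors. Let $T$ be the subspace of flexes and $Z=\sum\mu_e\nabla^2h_e$. Differentiating
\[ u=v+\sum\mu_e\nabla h_e,\qquad\nabla h_e\cdot u+\lambda h_e=0 \]
at $x^*$ shows that the Jacobian of $u$ preserves $T$. It acts there as the orthogonal compression of $Z$, and on the quotient as $-\lambda$.

The contact graph is connected, because each of its components has zero mean desired velocity. Hence $Z$ is positive definite. Also $T$ contains the rotation $Jx^*\ne0$. So $x^*$ is an isolated hyperbolic fixed point of \eqref{e:samp}, with all multipliers positive and at least one larger than $1$. Since its steps tend to zero, $x^n$ converges to one such point and eventually lies on its local stable manifold, a null set. There are countably many such points.

It remains to pull null sets back. The function $u$ of the full team is semialgebraic, hence $C^1$ off a closed null set. At each remaining point, $\det(I+\Delta\,\partial u/\partial x)$ is a nonzero polynomial in $\Delta$. By Fubini's theorem, for almost every $\Delta$ the map \eqref{e:samp} is a local diffeomorphism on an open set of full measure. Preimages of null sets under its iterates are then null. So almost every trajectory splits into singletons, and eventually $u=v$.

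(b) The six contact gradients in Proposition~\ref{p:four} form a basis of the zero-mean vectors. The rigid packing therefore persists under small changes of $(r_e)$. Choose $v$ as in the proof of Theorem~\ref{t:trap}, so that $u(x^*)=0$ and \eqref{e:sharp} holds. By continuity there is a $\sigma_1>0$ such that one step from $|\eta|\le\sigma_1$ stays in $|\eta|\le\sigma$. By \eqref{e:sharp} and \eqref{e:proj}, the packings with $|\eta|\le\sigma$ and $v\cdot\eta>-c\sigma_1$ form an invariant set. It has nonempty interior, and on it $\sum|u(x^n)|^2<\infty$.
\end{pf}

\section{Conclusions}
\noindent
For cruising agents in the open plane, and under the conditions of Theorems~\ref{t:live}--\ref{t:hard}, the liveness mechanism of \cite{jsw} extends to all teams exactly when the barrier is an ellipse. Communication does not affect this conclusion, since PCCA and the Centralized policy with slack have the same gridlock positions and both escape them by rotation. The resulting design rule is to use scaled copies of one ellipse, such as a disk, for all pairs, even when another shape fits the bodies better.

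Several cases remain open. We do not treat PCCA without slack, walls, or input limits. For PCCA, ``almost every initial state'' includes the initial estimates, so the theorem covers an arbitrarily small random initialization but not a prescribed one. A baseline that steers to a destination adds a restoring term to \eqref{e:rot}, and we make no claim for it. Finally, the rigid packings may need very unequal sizes or many agents, and we have not estimated how often they arise in traffic.

\end{document}
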